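\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\epsilon=\varepsilon
\let\phi=\varphi
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{Testing the finiteness of a support: the exact range of the impossibility, and Tsirelson's equation on compact groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
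\noindent Delattre and Rosenbaum proved that no pointwise consistent test decides, from an i.i.d.\ sample, whether a law on the integers has finite support. We determine how far this impossibility extends. The level may be required only along an arbitrary filter of sample sizes, the power only on a set of sample sizes from an arbitrary family of large sets, and the alternative may be any analytic set of laws with infinite support. We give a necessary and sufficient condition for a test to exist, and show that the sample maxima then provide one. We deduce that uniqueness in law for Tsirelson's equation on a compact metrizable group can be consistently tested if and only if the identity component is a semisimple Lie group and there are finitely many maximal open subgroups.
\end{abstract}

\section{Introduction}\label{intro}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $\mu$ on $\N$. In which asymptotic sense, and against which alternatives, can one test that $\mu$ has finite support? Delattre and Rosenbaum \cite[Theorem 1]{DR} showed that if the rejection probability has upper limit at most $\alpha<1$ under every law with finite support, then it has lower limit at most $\alpha$ under some law with infinite support. Thus every test fails for one law along one subsequence. This leaves open whether a test can succeed for most sample sizes, or along a well chosen ultrafilter, and how the answer depends on the alternative.

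Their motivation was Tsirelson's equation, which makes sense on any compact metrizable group $G$, see \cite{AUY}. Given a law $\nu$ on $G$, a solution is a process $(\eta_k)_{k\le0}$ such that $\xi_k=\eta_{k-1}^{-1}\eta_k$ has law $\nu$ and is independent of $(\eta_j)_{j<k}$. Solutions always exist, and uniqueness in law depends on $\nu$. On the torus $\T$, where the laws giving uniqueness were found by Yor \cite{Yor}, it is shown in \cite{DR} that uniqueness cannot be tested from $\eta_0,\dots,\eta_{-n}$.

Our main result, Theorem \ref{main}, replaces the impossibility theorem of \cite{DR} by an equivalence in which both the notion of convergence and the alternative vary. Here are some of its consequences, and of the bound on which it rests.
\begin{itemize}
\item[-] A test with pointwise level can be made to succeed, under every law with infinite support, on a set of sample sizes from a family $\B$ exactly when $\B$ is comeager.
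\item[-] A test which is consistent along a filter $\F$ exists exactly when $\F$ is not a weak P-filter. No regularity of $\F$ is assumed.
\item[-] For every test with pointwise level $\alpha$ there are $r$ laws with infinite support whose mean power has \emph{upper} limit at most $\alpha+(1-\alpha)/r$. This constant is optimal.
\item[-] The compact groups on which uniqueness in law can be tested are characterized. For instance, it can be tested on $SU(2)$ and on the $p$-adic integers, but not on $U(2)$ or $O(2)$.
\end{itemize}

For ordinary consistency, general criteria go back to Le Cam and Schwartz \cite{LS} and Dembo and Peres \cite{DP}; see also Ermakov \cite{Erm} and Boeken, Skapinakis, Genin and Mooij \cite{BSGM}. On $\N$, two hypotheses can be consistently separated if and only if both are $F_\sigma$ in their union \cite[Theorem 3]{BSGM}. The tail condition below is what this criterion becomes in our problem. These works do not consider other notions of convergence in the sample size. On that side, the closest results are those of Laczkovich and Rec{\l}aw \cite{LR} and Debs and Saint Raymond \cite{DSR}, on the Baire class of limits of continuous functions along Borel and analytic filters; a related property of filter limits is studied by Bouziad \cite{Bou}. In particular, \cite{LR} implies that no test against all laws with infinite support is consistent along a \emph{Borel} weak P-filter. That proof uses the determinacy of a game of Laflamme \cite{Laf}. Ours is a direct construction, which applies to all filters and allows different requirements under the two hypotheses.

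Section \ref{Setting} defines the notions of test. Section \ref{Candidate} presents two tests built on the sample maxima. Section \ref{Results} states that they succeed whenever any test does, and then turns to Tsirelson's equation. All proofs are in Section \ref{Proofs}.

\section{Testing framework}\label{Setting}

Let $\cP$ be the Polish space of laws on $\N$, with the total variation distance $d$. It is the union of $\cP_f$ and $\cP_\infty$, the laws with finite and with infinite support. The null hypothesis is $\cP_f$ and the alternative is a set $\cQ\subset\cP_\infty$. Intervals of indices are intervals of integers, and the set of subsets of $\N^*=\{1,2,\dots\}$ carries the product topology.

As in \cite{DR}, we fix a strictly increasing map $\phi:\N^*\to\N^*$, and a test is a sequence of functions $A_n:\N^{\phi(n)}\to[0,1]$. Its power function $\beta_n(\mu)=\E_\mu[A_n(X_1,\dots,X_{\phi(n)})]$ satisfies
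\begin{equation}\label{lip}
|\beta_n(\mu)-\beta_n(\mu')|\le\phi(n)\,d(\mu,\mu').
\end{equation}
The tests we construct use only the first $n$ observations.

\subsection{Modes of testing}

A \emph{filter} is a family of infinite subsets of $\N^*$ which contains the cofinite sets and is stable under supersets and finite intersections. The smallest one is the filter $\Fr$ of cofinite sets. A \emph{mode} is a pair $(\F,\B)$, where $\F$ is a filter and $\B$ is a nonempty family of infinite subsets of $\N^*$, stable under supersets and under removal of finitely many points. Let $\alpha\in[0,1)$. In this mode, we say that a test
\begin{itemize}
\item[-] has \emph{level} $\alpha$ if $\{n:\beta_n(\mu)\le\alpha+\epsilon\}\in\F$ for all $\mu\in\cP_f$ and $\epsilon>0$;
\item[-] is \emph{informative} at level $\alpha$ if it has level $\alpha$ and, for each $\mu\in\cQ$, there is $\epsilon>0$ with $\{n:\beta_n(\mu)>\alpha+\epsilon\}\in\B$;
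\item[-] is \emph{consistent} if it has level $0$ and, for each $\mu\in\cQ$, there is a set $B\in\B$ along which $\beta_n(\mu)\to1$.
\end{itemize}
A consistent test is informative at every level. Part 1 of \cite[Theorem 1]{DR} says that no test is informative when $\F=\B=\Fr$ and $\cQ=\cP_\infty$.

\subsection{Two conditions}

The first condition concerns the alternative. A \emph{tail minorant} of $\cQ$ is a function $h:\N\to(0,\infty)$ such that every $\mu\in\cQ$ satisfies $\mu((k,\infty))\ge h(k)$ for all $k$ beyond some rank, which may depend on $\mu$. The Poisson laws with positive mean have the tail minorant $e^{-k^2}$. The set of laws with support $\N$ has none, since their tails can decrease arbitrarily fast. Hence $\cP_\infty$ has none.

The second condition concerns the mode. A \emph{window} is a map $c:\N^*\to\N$ with $c(n)<n$. It \emph{tends to infinity along} $\F$ if $\{n:c(n)\ge k\}\in\F$ for all $k$. For $T\subset\N^*$, put
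$$R_c(T)=\bigl\{n\in\N^*:\ T\cap(c(n),n]\neq\emptyset\bigr\}.$$
The mode $(\F,\B)$ is \emph{resolving} if there is a window $c$, tending to infinity along $\F$, such that $R_c(T)\in\B$ for every infinite $T$. Outside $R_c(T)$, no element of $T\cap[1,n]$ exceeds $c(n)$. Therefore
\begin{equation}\label{outside}
\text{for $T$ infinite and $k\in\N$, the set }\{n\notin R_c(T):c(n)<k\}\text{ is finite.}
\end{equation}

\section{Candidate test statistics}\label{Candidate}

Write $M_n=\max(X_1,\dots,X_n)$. If a tail minorant is known, one can compare $M_n$ with a slowly growing threshold. Otherwise one can compare two maxima. This was suggested in \cite{DR}, with the two halves of the sample. We use a very unbalanced split: for a window $c$, set
$$W^c_n=\ind{M_n>M_{m(n)}},\qquad m(n)=\bigl\lfloor(1+c(n))^{1/4}\bigr\rfloor .$$

\begin{proposition}\label{prop}
\begin{enumerate}
\item Let $h$ be a tail minorant of $\cQ$. Let $b(n)$ be the largest $k\le n$ with $h(k)\ge n^{-1/2}$, or $0$ if there is none. Under every law of $\cP_f\cup\cQ$, the test $\ind{M_n>b(n)}$ almost surely makes finitely many errors.
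\item The test $W^c$ has level $0$ along every filter along which $c$ tends to infinity. For each $\mu\in\cP_\infty$ there is an infinite set $T$ such that $\E_\mu[W_n^c]\to1$ along $R_c(T)$.
\end{enumerate}
\end{proposition}

Each of our two conditions therefore yields a consistent test. The next section shows that, for an analytic alternative, there is not even an informative test when both fail.

\section{Possibility and impossibility of testing}\label{Results}

We start with a bound showing that, on a suitable family of laws, the power of any test is confined to the sets $R_c(T)$. Recall that every Borel set is analytic.

\begin{theorem}\label{bound}
Let $\cQ\subset\cP_\infty$ be analytic with no tail minorant. There is a continuous map $T\mapsto\mu_T$ from the subsets of $\N^*$ to $\cP$, with $\mu_T\in\cP_f$ for $T$ finite and $\mu_T\in\cQ$ for $T$ infinite, which has the following property. For every test and every $\alpha\in[0,1)$ there is a window $c$ such that
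\begin{equation}\label{key}
\beta_n(\mu_T)\le\alpha+\frac{2}{1+c(n)}\qquad\text{for all $T$ and all $n\notin R_c(T)$,}
\end{equation}
and $c$ tends to infinity along every filter along which the test has level $\alpha$.
\end{theorem}

Following \cite{Laf}, call $\F$ a \emph{weak P-filter} if for every sequence $F_k\in\F$ there is a set $B$ such that $\N^*\setminus B\notin\F$ and every $B\setminus F_k$ is finite. Here is the main result.

\begin{theorem}\label{main}
\begin{enumerate}
\item Let $(\F,\B)$ be a mode, let $\cQ\subset\cP_\infty$ be analytic and let $\alpha\in[0,1)$. The following are equivalent:
\begin{itemize}
\item[(i)] some test of $\cP_f$ against $\cQ$ is informative at level $\alpha$;
\item[(ii)] some test of $\cP_f$ against $\cQ$ is consistent;
\item[(iii)] $\cQ$ has a tail minorant, or the mode is resolving.
\end{itemize}
In that case, one of the tests of Proposition \ref{prop} is consistent.
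\item A mode $(\Fr,\B)$ is resolving if and only if $\B$ is comeager.
\item A mode $(\F,\F)$ is resolving if and only if $\F$ is not a weak P-filter.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\cQ=\cP_\infty$ and $\F=\Fr$. The sets of upper density one form a comeager family. So one test with pointwise level $0$ has, under every law with infinite support, power tending to $1$ along a set of upper density one. The sets of positive lower density form a meager family, and no filter is comeager. So no test with pointwise level is informative on sets of positive lower density, or along any ultrafilter.
\end{remark}

\begin{remark}
Take $\cQ=\cP_\infty$ and $\B=\F$. The sets of density one form a weak P-filter. Neglecting a set of sample sizes of density zero under both hypotheses therefore does not help, even if this set depends on the law. An ultrafilter is a weak P-filter exactly when it is a P-point, so a consistent test exists along an ultrafilter if and only if it is not a P-point. For an explicit positive example, let $\F$ consist of the sets which, for all large $k$, contain all large odd multiples of $2^k$. The window is the $2$-adic valuation, and convergence along $\F$ amounts to an iterated limit.
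\end{remark}

Under the assumptions of \cite[Theorem 1]{DR}, we obtain the following stronger forms of its two parts.

\begin{cor}\label{cor}
Let $\cQ\subset\cP_\infty$ be analytic with no tail minorant, and let $\alpha\in[0,1)$.
\begin{enumerate}
\item Suppose that $\limsup_n\beta_n(\mu)\le\alpha$ for all $\mu\in\cP_f$.
\begin{itemize}
\item[(a)] There are a partition of $\N^*$ into finite intervals $I_1,I_2,\dots$, a sequence $\epsilon_n\to0$ and, for each infinite $J\subset\N^*$, a law $\lambda_J\in\cQ$, such that $\beta_n(\lambda_J)\le\alpha+\epsilon_n$ for all $n\notin\bigcup_{j\in J}I_j$.
\item[(b)] There is a random law $\Lambda$, almost surely in $\cQ$, such that $\limsup_n\E[\beta_n(\Lambda)]\le\alpha$.
\item[(c)] For each $r\ge1$ there are $\lambda^1,\dots,\lambda^r\in\cQ$ with
$$\limsup_n\frac1r\sum_{i=1}^r\beta_n(\lambda^i)\le\alpha+\frac{1-\alpha}{r}.$$
No smaller constant is valid for all tests.
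\end{itemize}
\item Suppose that $\limsup_n\beta_n(\mu)\le\alpha$ for all $\mu\in\cQ$. For each $\alpha'>\alpha$ there is $\mu\in\cP_f$ with $\limsup_n\beta_n(\mu)\le\alpha'$.
\end{enumerate}
\end{cor}

We turn to Tsirelson's equation on a compact metrizable group $G$, with identity component $G_0$. We observe the uniform solution, in which $\eta_0$ has the Haar law and is independent of the i.i.d.\ sequence $(\xi_k)$, see \cite[Theorem 3.2]{AUY}. A test is a sequence of Borel functions of $(\eta_0,\dots,\eta_{-\phi(n)})$ with values in $[0,1]$. The null hypothesis is the set $\cN$ of laws $\nu$ for which uniqueness in law fails, and the alternative is its complement. The definitions of Section \ref{Setting} apply with these two sets in place of $\cP_f$ and $\cQ$. Consider the condition
\begin{quote}
$(\ast)$\quad $G_0$ is a semisimple Lie group, possibly trivial, and $G$ has only finitely many maximal proper open subgroups.
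\end{quote}

\begin{theorem}\label{group}
For every mode and every $\alpha\in[0,1)$, the following are equivalent:
\begin{itemize}
\item[(i)] some test of non-uniqueness against uniqueness is informative at level $\alpha$;
\item[(ii)] some such test is consistent;
\item[(iii)] $G$ satisfies $(\ast)$, or the mode is resolving.
\end{itemize}
Under $(\ast)$ there is a test which, almost surely, never rejects under the null hypothesis and rejects for all large $n$ under the alternative.
\end{theorem}

The ordinary mode $(\Fr,\Fr)$ is not resolving, so $(\ast)$ is necessary and sufficient for ordinary consistency. It holds for finite groups, $SU(d)$, $O(d)$ with $d\ge3$, and the $p$-adic integers. It fails for $U(d)$, $O(2)$, $(\Z/2\Z)^{\N}$ and $SU(2)^{\N}$, as well as for the torus treated in \cite[Corollary 1]{DR}.

\section{Proofs}\label{Proofs}

\subsection{Proof of Proposition \ref{prop}}

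We have $b(n)\to\infty$, so under a law with finite support the first test eventually accepts. If $\mu\in\cQ$, then $\mu((b(n),\infty))\ge n^{-1/2}$ for large $n$. Hence $\PP_\mu[M_n\le b(n)]\le e^{-\sqrt n}$, and the Borel--Cantelli lemma gives Part 1.

If $\mu\in\cP_f$ gives mass $p$ to the largest point of its support, then $\E_\mu[W_n^c]\le(1-p)^{m(n)}$. This proves the assertion on the level. Now let $\mu\in\cP_\infty$, and put
$$q_k=\mu((k,\infty)),\qquad t_k=\lceil q_k^{-2}\rceil,\qquad T=\{t_k:k\in\N\}.$$
The $q_k$ are positive and decrease to $0$, so $T$ is infinite. For $n\in R_c(T)$, let $k=k(n)$ be the largest index with $t_k\le n$. Then $1+c(n)\le t_k\le n$, and $k(n)\to\infty$. Since $m(n)\le t_k^{1/4}\le2q_k^{-1/2}$,
$$\E_\mu[W_n^c]\ge\PP_\mu[M_{m(n)}\le k<M_n]\ge1-m(n)q_k-e^{-nq_k}\ge1-2q_k^{1/2}-e^{-1/q_k}.$$
The right-hand side tends to $1$ along $R_c(T)$.

\subsection{Proof of Theorem \ref{bound}}

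We use the following theorem of Kechris, Louveau and Woodin \cite[Theorem 21.22]{Kec}. \emph{Let $U$ and $V$ be disjoint subsets of a Polish space, with $U$ analytic. If no $F_\sigma$ set contains $U$ and misses $V$, there is a Cantor set $C\subset U\cup V$ such that $C\cap V$ is countable and dense in $C$.}

\medskip\noindent\emph{Step 1: a Cantor set of laws.} Suppose that $\cQ$ is covered by an increasing sequence of closed sets $C_k$ which miss $\cP_f$. The set $\Delta_k$ of laws carried by $[0,k]$ is compact, so $h(k)=\min(1,d(C_k,\Delta_k))$ is positive. Let $\mu\in C_j$ and $k\ge j$. Moving the mass of $(k,\infty)$ to $0$ gives an element of $\Delta_k$ at distance $\mu((k,\infty))$ from $\mu$. Hence $\mu((k,\infty))\ge h(k)$, and $h$ is a tail minorant, contrary to the assumption.

There is therefore a Cantor set $C\subset\cQ\cup\cP_f$ in which $D=C\cap\cP_f=\{\pi_1,\pi_2,\dots\}$ is dense. As $C$ has no isolated point, each of its nonempty open subsets contains infinitely many points of $D$.

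\medskip\noindent\emph{Step 2: the laws $\mu_T$.} Put $\mu_\emptyset=\pi_1$ and $\delta_0=1$. Let $t\ge1$ and suppose that $\mu_S\in D$ is defined for all $S\subset[1,t-1]$. Choose $\delta_t>0$ such that
$$\delta_t\le\frac{\delta_{t-1}}2,\qquad 2\delta_t\le\frac1{t\phi(t)},$$
and, if $t\ge2$,
\begin{equation}\label{far}
3\delta_t\le d(\mu_S,\pi_i)\qquad\text{whenever }\max S=t-1\text{ and }i\le t-1.
\end{equation}
Then, for each $S\subset[1,t-1]$, choose $\mu_{S\cup\{t\}}\in D\setminus\{\pi_1,\dots,\pi_t\}$ within distance $\delta_t$ of $\mu_S$. This choice makes \eqref{far} possible at the next stage.

For any $T$, the sequence $\mu_{T\cap[1,n]}$ converges to some $\mu_T\in C$, and
\begin{equation}\label{close}
d(\mu_T,\mu_{T\cap[1,n]})\le2\delta_{n+1}.
\end{equation}
In particular $T\mapsto\mu_T$ is continuous. If $n\in T$, then \eqref{far} and \eqref{close} show that $\mu_T\notin\{\pi_1,\dots,\pi_n\}$. So $\mu_T\in C\setminus D\subset\cQ$ when $T$ is infinite. Finally, by \eqref{lip} and \eqref{close}, every test satisfies
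\begin{equation}\label{trunc}
|\beta_n(\mu_T)-\beta_n(\mu_{T\cap[1,n]})|\le\frac1{n+1}.
\end{equation}

\medskip\noindent\emph{Step 3: the window.} Given a test and $\alpha$, let $c(n)$ be the largest $k\in[0,n-1]$ such that
\begin{equation}\label{defc}
\beta_n(\mu_S)\le\alpha+\frac1{k+1}\qquad\text{for all }S\subset[1,k].
\end{equation}
The value $k=0$ always qualifies. For fixed $k$, condition \eqref{defc} involves finitely many laws of $\cP_f$. If the test has level $\alpha$ along $\F$, the set of $n>k$ for which it holds belongs to $\F$, and $c(n)\ge k$ on this set.

If $n\notin R_c(T)$, then $T\cap[1,n]\subset[1,c(n)]$. So \eqref{trunc} and \eqref{defc} give \eqref{key}.

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Proof of Part 1 in Theorem \ref{main}}

Proposition \ref{prop} shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i), and assume that $\cQ$ has no tail minorant. Theorem \ref{bound}, applied to the informative test, gives a window $c$ which tends to infinity along $\F$. Let $T$ be infinite. Since $\mu_T\in\cQ$, the set $B=\{n:\beta_n(\mu_T)>\alpha+\epsilon\}$ is in $\B$ for some $\epsilon>0$. By \eqref{key}, $c(n)<2/\epsilon$ on $B\setminus R_c(T)$. This set is finite by \eqref{outside}, so $R_c(T)\in\B$. Thus the mode is resolving.

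\subsubsection{Proof of Part 2 in Theorem \ref{main}}

Let $c$ be a window with $c(n)\to\infty$. Choose $n_0=0$ and $1=n_1<n_2<\cdots$ such that $c(n)\ge n_{j-1}$ for all $n\ge n_j$. Put $I_j=[n_j,n_{j+1})$ for $j\ge1$, and $T_J=\{n_j:j\in J\}$ for $J\subset\N^*$. If $n\in I_j$, then $(c(n),n]\subset(n_{j-1},n_{j+1})$. Hence
\begin{equation}\label{blocks}
R_c(T_J)\subset\bigcup_{j\in J}I_j .
\end{equation}
If $c$ witnesses that $(\Fr,\B)$ is resolving, it follows that $\B$ contains every set which includes infinitely many $I_j$. These sets form a dense $G_\delta$, so $\B$ is comeager.

For the converse we use the classical description of comeager sets by intervals, as in Talagrand \cite{Tal}. Let $\B\supset\bigcap_jO_j$, where the $O_j$ are dense, open and decreasing. Put $n_1=1$. Given $n_j$, we treat the finitely many subsets of $[1,n_j)$ one after another and find an interval $I_j=[n_j,n_{j+1})\ne\emptyset$ and a set $w_j\subset I_j$ such that every set with trace $w_j$ on $I_j$ lies in $O_j$. For $J$ infinite, $\bigcup_{j\in J}w_j$ lies in all the $O_j$. Thus every set which includes infinitely many $I_j$ is in $\B$.

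Define $c=0$ on $I_1$ and $c=n_{j-1}-1$ on $I_j$ for $j\ge2$. This window tends to infinity. If $T$ meets $I_{j-1}$, then $I_j\subset R_c(T)$. So $R_c(T)\in\B$ for every infinite $T$.

\subsubsection{Proof of Part 3 in Theorem \ref{main}}

Suppose that $c$ witnesses that $(\F,\F)$ is resolving, and put $F_k=\{n:c(n)\ge k\}\in\F$. Let $B$ be a set such that every $B\setminus F_k$ is finite. We show that $\N^*\setminus B\in\F$, by the splitting into even and odd terms familiar from filter games. Choose $1\le t_1<t_2<\cdots$ such that $c(n)\ge t_j$ for all $n\in B$ with $n\ge t_{j+1}$. Let $T=\{t_2,t_4,\dots\}$ and $T'=\{t_1,t_3,\dots\}$. If $n\in B\cap[t_{j+1},t_{j+2})$, then $(c(n),n]$ contains no $t_i$ other than $t_{j+1}$, so it cannot meet both $T$ and $T'$. Hence $B$ has finite intersection with $R_c(T)\cap R_c(T')\in\F$. This gives $\N^*\setminus B\in\F$, and $\F$ is not a weak P-filter.

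Conversely, let $(F_k)_{k\ge1}$ witness that $\F$ is not a weak P-filter. We may replace $F_k$ by $F_1\cap\dots\cap F_k\cap(k,\infty)$. Put $F_0=\N^*$ and $c(n)=\max\{k:n\in F_k\}$. Then $c$ is a window, and $\{n:c(n)\ge k\}=F_k\in\F$. If $T$ is infinite and $B=\N^*\setminus R_c(T)$, every $B\setminus F_k$ is finite by \eqref{outside}. By the choice of $(F_k)$, we get $R_c(T)\in\F$.

\subsection{Proof of Corollary \ref{cor}}

In Part 1, the window of Theorem \ref{bound} tends to infinity. Take $I_j$ and $T_J$ as in \eqref{blocks}, and put $\lambda_J=\mu_{T_J}$ and $\epsilon_n=2/(1+c(n))$. Then (a) follows from \eqref{key}.

For (b), put each $j$ in $J$ independently with probability $1/j$, and let $\Lambda=\mu_{T_J}$. The set $J$ is almost surely infinite, and $\E[\beta_n(\Lambda)]\le\alpha+\epsilon_n+1/j$ for $n\in I_j$.

For (c), take the laws $\lambda_J$ where $J$ runs over the residue classes modulo $r$. For each $n$, at most one of them has power above $\alpha+\epsilon_n$, which gives the bound. To see that it is optimal, consider the test $\alpha+(1-\alpha)W^c_n$ with $c(n)=n-1$. Its power is never below $\alpha$. By Proposition \ref{prop}, it has pointwise level $\alpha$, and its power has upper limit $1$ under each law of $\cP_\infty$. So the mean power of any $r$ laws of $\cQ$ has upper limit at least $\alpha+(1-\alpha)/r$.

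Part 2 is the usual Baire argument, applied to the family $(\mu_T)$. The closed sets $\{T:\beta_n(\mu_T)\le\alpha'\text{ for all }n\ge N\}$, $N\ge1$, cover all infinite $T$, hence a comeager set. One of them has nonempty interior, and so contains a finite $T$.

\subsection{Proof of Theorem \ref{group}}

\subsubsection{Chains of subgroups}

Call \emph{dense chain} an increasing sequence of proper closed subgroups of $G$ with dense union. The closely related problem of approximating a group by proper closed subgroups is solved for profinite groups in \cite{GS}, for abelian groups in \cite{Cor} and for compact Lie groups in \cite{CKKP}. We need a statement for all compact metrizable groups, and we prove it in full. The use of Jordan's theorem goes back to Turing \cite{Tur}.

\begin{lemma}\label{chain}
The group $G$ satisfies $(\ast)$ if and only if it has no dense chain.
\end{lemma}

\begin{proof}
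We use the following standard facts, see \cite{HM}. There are closed normal subgroups $N_1\supset N_2\supset\cdots$ with trivial intersection such that $L_k=G/N_k$ is a Lie group; every neighbourhood of the identity contains some $N_k$. A continuous surjective homomorphism of compact groups maps identity component onto identity component. A closed subgroup $H$ with $HG_0\ne G$ lies in a maximal proper open subgroup, because $G/G_0$ is profinite.

Assume $(\ast)$, and let $(H_n)$ be increasing closed subgroups with dense union. No maximal proper open subgroup contains all the $H_n$, and there are finitely many such subgroups. So $H_nG_0=G$ for large $n$, and it remains to show that $H_n\supset G_0$ for large $n$.

Since $G_0$ is a Lie group, $G_0\cap N_k$ is trivial for some $k$. The projection $p:G\to L=L_k$ then maps $G_0$ isomorphically onto $L_0$. For reasons of dimension, the identity components of the groups $p(H_n)$ are eventually equal to one group $P$. The normalizer of $P$ is closed and contains every $p(H_n)$, so $P$ is normal in $L$. Thus $L/P$ is the closure of an increasing union of finite subgroups. Embed $L/P$ in a unitary group. By Jordan's theorem there is an integer $a$ such that each of these finite subgroups has an abelian normal subgroup of index dividing $a$. By density, $x^a$ and $y^a$ commute for all $x,y\in L/P$. Every element of $L_0/P$ lies in a torus, so it is an $a$-th power. Hence $L_0/P$ is abelian. Being connected and semisimple, it is trivial. So $p((H_n)_0)=L_0$, that is $(H_n)_0=G_0$, for large $n$. There is therefore no dense chain.

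Now assume that $G$ has no dense chain. The same then holds for its quotients.

\medskip\noindent\emph{Step 1: each $(L_k)_0$ is semisimple.} Otherwise, dividing $L_k$ by the commutator subgroup of $(L_k)_0$ gives a compact Lie group $Q$ whose identity component is a nontrivial torus $Z$. Let $r$ be the order of $Q/Z$, and write $Z[m]$ for the $m$-torsion of $Z$. The group $H^2(Q/Z,Z)$ is killed by $r$ and $Z$ is divisible, so $H^2(Q/Z,Z[r])\to H^2(Q/Z,Z)$ is onto. Hence $Q=EZ$ for a finite subgroup $E$. The finite groups $E\,Z[n!]$ form a dense chain in $Q$, a contradiction.

\medskip\noindent\emph{Step 2: there is $k$ such that no proper closed subgroup $M$ containing some $N_l$ satisfies $MN_k=G$.} Otherwise there are $k_1<k_2<\cdots$ and proper closed subgroups $M_j$ with
$$N_{k_{j+1}}\subset M_j,\qquad M_jN_{k_j}=G.$$
The groups $H_i=\bigcap_{j\ge i}M_j$ are proper, closed and increasing. Fix $g\in G$ and $i$. Choose $x_i\in M_i\cap gN_{k_i}$, and then $x_{j+1}\in M_{j+1}\cap x_jN_{k_{j+1}}$ for $j\ge i$. For $l\ge j$ we have $x_l\in x_jN_{k_{j+1}}\subset M_j$. So any cluster point of $(x_l)$ lies in $H_i\cap gN_{k_i}$. Thus $(H_i)$ is a dense chain, a contradiction.

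\medskip\noindent\emph{Step 3: conclusion.} Fix $k$ as in Step 2. A maximal proper open subgroup $M$ contains some $N_l$. So $MN_k\ne G$, and $M\supset N_k$ by maximality. As $L_k$ has finitely many open subgroups, there are finitely many such $M$.

Let $l>k$ and let $P$ be the identity component of $N_k/N_l$. It is normal in $L_l$, hence semisimple by Step 1. If $P$ is nontrivial, a maximal torus $Z$ of $P$ is not normal in $P$. Since the maximal tori of $P$ are conjugate in $P$, the group $L_l$ is the product of the normalizer of $Z$ and of $P$. The preimage in $G$ of this normalizer contradicts Step 2. So $N_k/N_l$ is finite.

It follows that $(L_l)_0\to(L_k)_0$ is a covering of degree $[G_0\cap N_k:G_0\cap N_l]$. By Weyl's theorem the fundamental group of $(L_k)_0$ is finite, so these degrees are bounded. The groups $G_0\cap N_l$ are thus eventually constant, hence trivial. For large $l$, $G_0$ is isomorphic to the semisimple Lie group $(L_l)_0$.
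\end{proof}

\subsubsection{The null hypothesis}

For a nonempty $S\subset G$, let $K(S)$ be the smallest closed subgroup which contains $S^{-1}S$ and is normalized by $S$. It is the closure of the group generated by the elements $gs^{-1}s'g^{-1}$, with $s,s'\in S$ and $g$ in the group generated by $S$. So there is a countable set $\mathcal W$ of group words, independent of $S$, such that
\begin{equation}\label{words}
K(S)=\overline{\{w(s_1,\dots,s_r):\ w\in\mathcal W,\ s_1,\dots,s_r\in S\}}.
\end{equation}
In particular $K(\overline S)=K(S)$, and $K(\bigcup_n S_n)$ is the closure of $\bigcup_n K(S_n)$ for increasing sets $S_n$. We recall why
\begin{equation}\label{null}
\cN=\{\nu:K(\supp\nu)\ne G\};
\end{equation}
compare \cite{AUY,Yor}. Put $S=\supp\nu$ and $K=K(S)$.

If $K=G$, then $S$ lies neither in a proper closed subgroup nor in a coset of a proper closed normal subgroup. Under this condition, the theorem of Kawada and It\^o \cite{KI,Str} states that $\nu^{*n}$ converges weakly to the Haar measure. For continuous $u$, the functions $x\mapsto\int u(xg)\nu^{*n}(dg)$ are equicontinuous, so they converge uniformly to the Haar integral of $u$. Hence each $\eta_k$ has the Haar law in every solution, and this determines the law of the solution.

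If $K\ne G$, take $s\in S$ and let $\lambda_k$ be the uniform law on $Ks^k$. Since $S\subset sK=Ks$, we have $\lambda_{k-1}*\nu=\lambda_k$. Kolmogorov's extension theorem gives a solution with these marginals, and it differs from the uniform solution. This proves \eqref{null}.

\subsubsection{Proof that (i) implies (iii)}

Suppose that $(\ast)$ fails, and let $(H_n)$ be a dense chain. Choose a sequence $(g_k)_{k\in\N}$ in $\bigcup_nH_n$ which is dense in $G$, and let $\nu_\mu$ be the image of $\mu\in\cP$ under $k\mapsto g_k$. If $\mu\in\cP_f$, then $\nu_\mu$ is carried by some $H_n$, so $\nu_\mu\in\cN$. If $\mu$ has support $\N$, then $\nu_\mu$ has support $G$, so $\nu_\mu\notin\cN$.

We transfer tests as in \cite{DR}. If $(B_n)$ is an informative test on $G$, put
$$A_n(x_1,\dots,x_{\phi(n)})=\int_GB_n\bigl(u,\,ug_{x_1}^{-1},\,\dots,\,ug_{x_1}^{-1}\cdots g_{x_{\phi(n)}}^{-1}\bigr)\,du .$$
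The power of $A_n$ at $\mu$ is that of $B_n$ at $\nu_\mu$. So $(A_n)$ is informative against the set of laws with support $\N$. This set is a $G_\delta$ with no tail minorant. By Theorem \ref{main}, the mode is resolving.

\subsubsection{Proof that (iii) implies (ii)}

The variables $Y_i=\xi_{1-i}$, $1\le i\le n$, are observed, and they are i.i.d.\ with law $\nu$.

Assume first $(\ast)$, and reject when $K(\{Y_1,\dots,Y_n\})=G$. This region is Borel by \eqref{words}. Almost surely, $\{Y_i:i\ge1\}$ is a dense subset of $\supp\nu$. If $\nu\in\cN$, the test therefore never rejects. If $\nu\notin\cN$, the groups $K(\{Y_1,\dots,Y_n\})$ increase and have dense union, so they eventually equal $G$ by Lemma \ref{chain}.

Assume now that $(\ast)$ fails and that the mode is resolving, with window $c$. Let $U_1,U_2,\dots$ be a base of nonempty open sets of $G$, where $U_1$ does not contain the identity. Let $\cN_k$ be the set of $\nu$ such that $K(\supp\nu)$ misses one of $U_1,\dots,U_k$. These sets are nonempty and increase to $\cN$. By \eqref{words}, $K(\supp\nu)$ meets $U_i$ if and only if $\nu^{\otimes r}(w^{-1}(U_i))>0$ for some word $w\in\mathcal W$, in $r$ letters say. This is a weakly open condition, so $\cN_k$ is weakly closed. Moreover $\cN$ is weakly dense, since it contains all finitely supported laws on the union of a dense chain.

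Metrize weak convergence by $\rho(\nu,\nu')=\sum_{i\ge1}2^{-i}|\nu(u_i)-\nu'(u_i)|$, where $(u_i)$ is dense in the unit ball of $C(G,\mathbb R)$. The empirical law $\hat\nu_n$ of $Y_1,\dots,Y_n$ satisfies $\E[\rho(\hat\nu_n,\nu)]\le n^{-1/2}$. So the event $E_n=\{\rho(\hat\nu_n,\nu)\le n^{-1/4}\}$ has probability at least $1-n^{-1/4}$. We reject when
$$n^{-1/4}<\rho(\hat\nu_n,\cN_k)\le(1+c(n))^{-1/8}\quad\text{for some }k.$$

Let $\nu\in\cN$. Only finitely many of the numbers $\rho(\nu,\cN_k)$ are nonzero; let $\delta>0$ be a lower bound for those. On $E_n$, the test accepts as soon as $n^{-1/4}+(1+c(n))^{-1/8}<\delta$. This inequality holds on a set of $\F$, so the test has level $0$.

Let $\nu\notin\cN$. The numbers $q_k=\rho(\nu,\cN_k)$ are positive and decrease to $0$. Put $t_k=\lceil(3/q_k)^4\rceil$ and $T=\{t_k:k\ge1\}$. For $n\in R_c(T)$, let $k=k(n)$ be the largest index with $t_k\le n$. Then $1+c(n)\le t_k$, $n^{-1/4}\le q_k/3$ and $k(n)\to\infty$. Since $t_k^{-1/8}\sim(q_k/3)^{1/2}$, for large $n\in R_c(T)$ we have on $E_n$
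$$n^{-1/4}<\tfrac23q_k\le\rho(\hat\nu_n,\cN_k)\le\tfrac43q_k\le t_k^{-1/8}\le(1+c(n))^{-1/8}.$$
So the power tends to $1$ along $R_c(T)\in\B$, and the test is consistent. As (ii) implies (i), Theorem \ref{group} is proved.

\end{document}
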